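\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\rm score}}
\newcommand{\er}{\mathsf e}
\newcommand{\hn}{\widehat n}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
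\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Sharp and Dimension-Adaptive Convergence for High-Order ODE Solvers]{Sharp Score Dependence and Dimension-Adaptive Convergence for High-Order ODE Solvers in Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion models are often sampled by applying a Runge--Kutta scheme to the probability flow ODE, with a learned score in place of the true one. For schemes of order $p$ and learned scores with two bounded derivatives, Huang, Huang and Lin bounded the total variation error by $O(d^{7/4}\es^{1/2}+d(dH_{\max})^p)$. Here $d$ is the dimension, $\es$ the $L^2$ score error and $H_{\max}$ the largest step. Under weaker hypotheses we prove the bound
\[
O\bigl(d^{3/4}\es^{1/2}+(kH_{\max})^p\bigr),
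\]
and we show that its first term is optimal. For standard schemes $k=d$. For exponential schemes $k\le d$ is an intrinsic dimension of the data. The bound follows from a general theorem that uses no pointwise bound on the learned score, and replaces $C^2$ regularity by a mean-square modulus of continuity of its Jacobian. A modulus of order $\gamma\in(0,1]$ gives the optimal exponent $\gamma/(1+\gamma)$ on the score error, and ReLU networks are covered. The dependence on $p$ is explicit. This yields a deterministic sampler whose cost is linear in $k$ and polylogarithmic in the accuracy.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A score-based generative model adds Gaussian noise to data, learns the gradient of the log-density at each noise level, and uses it to carry noise back to data \cite{HJA,SSK}. The last step can be performed with a stochastic differential equation or with the deterministic probability flow ODE. The ODE is popular because it can be integrated by high-order methods \cite{SME,DPM,EDM}.

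The theory of stochastic samplers is well developed. An $L^2$ bound on the score error is enough \cite{CCL}, and the number of steps is nearly linear in the dimension $d$ \cite{BDDD}. With rejection steps, the cost becomes linear in an intrinsic dimension $d_\star$ and polylogarithmic in the accuracy \cite{CCDR}. Adaptive predictor--corrector methods \cite{Settling,WZ} now match the $\widetilde\Omega(\sqrt d)$ query lower bound of \cite{XP}. All these methods inject noise during sampling, and their guarantees do not apply to deterministic solvers.

For deterministic solvers, an $L^2$ score error does not by itself control the total variation error \cite{LWCC}. One line of work therefore assumes that the Jacobian of the score is also learned accurately. Up to logarithms, first-order solvers then reach accuracy $\eps_0$ in $d/\eps_0+d^2$ steps \cite{LWCC}, and in $k/\eps_0$ steps for data of intrinsic dimension $k$ \cite{LHC,TY}. High-order solvers need $d^{1+2/p}\eps_0^{-1/p}$ steps \cite{LZWC}, and the power of $d$ was lowered to $1+o(1)$ in \cite{WH}. Under different hypotheses, namely a Lipschitz learned score with subexponential error, \cite{GCS} obtains polylogarithmic dependence on $\eps_0$ at a cost quadratic in the ratio of the support radius to the final noise level.

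A second line of work keeps the $L^2$ score error and asks the learned score to be regular. Huang, Huang and Lin \cite{HHL24} proved the bound $O(d^{3/4}\es^{1/2}+d(dH)^p)$ for Runge--Kutta schemes of order $p$ and step $H$, when the learned score has $p+1$ bounded derivatives in space and time. In \cite[Theorems 3.7 and 4.2]{HHL25} they reduced this to two bounded spatial derivatives, allowed exponential schemes and non-uniform steps, and obtained
\begin{equation}\label{e:old}
O\bigl(d^{7/4}\es^{1/2}+d(dH_{\max})^p\bigr).
\end{equation}
They asked for sharper dependence on $d$, and for a high-order theory for low-dimensional data. We improve both terms of \eqref{e:old} without changing the solvers. Table~\ref{t:compare} gives a comparison.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
paper & needed besides the $L^2$ error & score error term & iteration complexity\\
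\midrule
\cite{LHC,TY} & accurate derivatives & involves derivative errors & $k/\eps_0$\\
\cite{LZWC} & accurate Jacobian & involves the Jacobian error & $d^{1+2/p}\eps_0^{-1/p}$\\
\cite{WH} & accurate Jacobian & involves the Jacobian error & $d^{1+o(1)}\eps_0^{-1/K_1}$\\
\cite{HHL24} & $p+1$ bounded derivatives & $d^{3/4}\es^{1/2}$ & $d^{1+1/p}\eps_0^{-1/p}$\\
\cite{HHL25} & two bounded derivatives & $d^{7/4}\es^{1/2}$ & $d^{1+1/p}\eps_0^{-1/p}$\\
\midrule
Theorem~\ref{t:general} & bounded second derivatives & $d^{3/4}\es^{1/2}$ (optimal) & $k\eps_0^{-1/p}$\\
Theorem~\ref{t:main} & modulus $\omega(\delta)\le\Lambda\delta^\gamma$ & $\Lambda^{\frac1{1+\gamma}}\eps^{\frac\gamma{1+\gamma}}+\sqrt k\,\eps$ & $k\eps_0^{-1/p}$ or $k\,\mathrm{polylog}\frac1{\eps_0}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Total variation guarantees for deterministic solvers. Logarithmic factors and the dependence on the time interval are omitted. The last column refers to the discretization error only, and $K_1$ is a parameter in \cite{WH}. The score error $\eps$ and the modulus $\omega$ are defined in \eqref{e:errors}.}
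\label{t:compare}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item \emph{The score error term.} Under the hypotheses of \cite{HHL25} we replace $d^{7/4}\es^{1/2}$ by $d^{3/4}\es^{1/2}$ (Theorem~\ref{t:general}), and we prove a matching lower bound (Theorem~\ref{t:lower}).
\item \emph{The discretization term.} We replace $d(dH_{\max})^p$ by $(kH_{\max})^p$. For exponential schemes, $k$ is at most $4d_\star$, and the data distribution is arbitrary. To our knowledge this is the first high-order bound for deterministic solvers in terms of intrinsic dimension.
\item \emph{Regularity below $C^2$.} Theorem~\ref{t:main} needs only a mean-square modulus of continuity for the Jacobian of the learned score. The resulting exponent is optimal at every order $\gamma\in(0,1]$. The learned score imposes no restriction on the step size, and the update maps need not be invertible.
\item \emph{Growing order.} Our constants do not depend on $p$ or on the number of stages. Taking $p$ logarithmic in the accuracy gives a deterministic sampler with $k$ times a polylogarithmic number of score evaluations (Corollary~\ref{c:cost}).
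\end{itemize}

\subsection{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a real or complex vector, matrix or tensor. For matrices it is thus the Frobenius norm. The product $a\cdot b=\sum a_ib_i$ is bilinear, also on $\C^d$.
\item $X_0\sim\mu_*$ is a data point in $\R^d$, and $W\sim\cN(0,I)$ is independent of it. The density of $\cN(0,r^2I)$ is $\phi_r$. We write $\E[f;A]=\E[f\mathbf 1_A]$ and $\TV(\mu,\mu')=\sup_A(\mu(A)-\mu'(A))$.
\item $C_u$, $\lesssim$ and $O(\cdot)$ refer to universal constants unless stated otherwise. A subscript, as in $\lesssim_B$, shows further dependence. Small constants $c_1,\dots,c_4\in(0,1)$ are fixed in this order. The implied constants used to fix one of them do not depend on it.
\end{itemize}

\section{Score-based Generative Model}

\subsection{Forward and Reverse Process}
We index the forward process by its noise level $r>0$. Section~\ref{s:general} translates the results to variance preserving processes. Let $\rho_r=\mu_* *\phi_r$ be the density of $X_0+rW$, and let $\pi_{r,x}$ be the law of $X_0$ given $X_0+rW=x$. Put $\|f\|_r^2=\int|f|^2\rho_r$ and
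\[
n_r(x)=\E[W\mid X_0+rW=x]=-r\nabla\log\rho_r(x),\qquad
\Sigma_r(x)=\operatorname{Cov}(W\mid X_0+rW=x).
\]
Differentiation gives $r\nabla n_r=I-\Sigma_r$ and $\partial_r\rho_r+\dv(\rho_rn_r)=0$. The densities $\rho_r$ are therefore transported by the probability flow ODE
\begin{equation}\label{e:ode}
\frac{\dd x}{\dd r}=n_r(x),
\end{equation}
which the sampler solves with $r$ decreasing.

\subsection{Score Matching}
Training produces an approximation $\hn_r$ of $n_r$. We write $\er_r=\hn_r-n_r$, so that $\|\er_r\|_r^2$ is the excess denoising loss. To measure the regularity of $\hn_r$, let $W'$ be an independent copy of $W$, and for $0<\delta\le1$ set
\begin{equation}\label{e:modulus}
\begin{gathered}
W_\delta=e^{-\delta^2}W+\sqrt{1-e^{-2\delta^2}}\,W',\\
\omega_r(\delta)^2=r^2\,\E\bigl|\nabla\hn_r(X_0+rW)-\nabla\hn_r(X_0+rW_\delta)\bigr|^2 .
\end{gathered}
\end{equation}
The modulus $\omega_r$ involves the network and the data but not the true score. Unlike a Jacobian error, it can be estimated directly by sampling.

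\subsection{ODE Solver}
Fix noise levels $r_0>r_1>\dots>r_M>0$, and let
\[
\eta_i=1-\frac{r_{i+1}}{r_i},\qquad \eta_{\max}=\max_i\eta_i,\qquad L=1+\log\frac{r_0}{r_M}\ \ge\ 1+\sum_{i}\eta_i .
\]
The $i$-th step of an explicit scheme with $s$ stages is the map $\Phi_i(x)=x_{s+1}$, where
\begin{equation}\label{e:scheme}
x_j=(1+\alpha_j)x+r_i\sum_{l<j}A_{jl}\,\hn_{r_iu_l}(x_l),\qquad 1\le j\le s+1 .
\end{equation}
The real coefficients may depend on $i$, and satisfy $1-\eta_i=u_{s+1}\le u_j\le1$. Given an initial law $\widetilde\rho_0$, we put $\widetilde\rho_{i+1}=(\Phi_i)_\#\widetilde\rho_i$.

By a \emph{tableau} we mean an explicit Butcher tableau $(a_{jl})$, with the weights as row $s+1$, whose nodes $\mathsf c_j=\sum_la_{jl}$ lie in $[0,1]$. Applying a tableau directly to \eqref{e:ode} gives \eqref{e:scheme} with
\begin{equation}\label{e:direct}
u_j=1-\mathsf c_jh,\qquad A_{jl}=-a_{jl}h,\qquad\alpha_j=0,\qquad h=\eta_i .
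\end{equation}
This includes DDIM \cite{SME} and the Heun sampler of \cite{EDM}. The standard and exponential schemes of \cite{HHL25} also have the form \eqref{e:scheme}, as shown in Appendix~\ref{a:coef}.

With $r_{il}=r_iu_l$ for the stage levels, and sums over $0\le i<M$ and $1\le l\le s$, we define
\begin{equation}\label{e:errors}
\eps=\sum_{i,l}\eta_i\|\er_{r_{il}}\|_{r_{il}},\qquad
\omega(\delta)=\sum_{i,l}\eta_i\,\omega_{r_{il}}(\delta),\qquad
\eps_{\rm Jac}=\sum_{i,l}\eta_i\,r_{il}\|\nabla\er_{r_{il}}\|_{r_{il}} .
\end{equation}

\section{Convergence Analysis and Main Results}

The assumption on the learned score is qualitative. None of its constants appears in our bounds.

\begin{assumption}\label{a:score}
At every stage level $r$, the map $\hn_r$ is locally Lipschitz, and $\nabla\hn_r$ grows at most polynomially.
\end{assumption}

\begin{assumption}\label{a:scheme}
There are $B\ge1$ and an integer $p\ge1$ with the following property. In step $i$, the coefficients $u_j,A_{jl},\alpha_j$ are the values at $h=\eta_i$ of real $C^{p+1}$ functions of $h\in[0,\eta_i]$ such that:
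\begin{enumerate}
\item[(a)] $u_j(0)=1$, $A_{jl}(0)=0$, and $|u_j^{(\nu)}|+\sum_l|A_{jl}^{(\nu)}|\le\nu!B^\nu$ for $1\le\nu\le p+1$.
\item[(b)] The scheme has order $p$. That is, if $\hn$ is replaced by any smooth field $V(r,x)$, then $x_{s+1}$ differs by $O_{V,x,i}(h^{p+1})$, as $h\downarrow0$, from the value at $r_iu_{s+1}(h)$ of the solution of $\dd x/\dd r=V$ through $(r_i,x)$.
\item[(c)] With $\chi_j=\sum_lA_{jl}-(u_j-1)$, one of the following holds for all steps.
\begin{itemize}
\item[(E)] \emph{Exponential type:} $\alpha_j\equiv\chi_j\equiv0$.
\item[(S)] \emph{Standard type:} $\alpha_j(0)=\alpha_j'(0)=\chi_j'(0)=0$, and $|\alpha_j^{(\nu)}|\le\nu!B^\nu\min\{1,r_i\}$ for $2\le\nu\le p+1$. In this case we also assume that $|X_0|\le R$ almost surely.
\end{itemize}
\end{enumerate}
\end{assumption}

Condition (E) says that every stage is exact when $\mu_*$ is a point mass and $\hn=n$. The schemes \eqref{e:direct} are of type (E), with $B=1+\max_j\sum_l|a_{jl}|$. We define the effective dimension $k$ by
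\begin{equation}\label{e:k}
\cI(r)=\log\iint\frac{\phi_r(x-x_0)^2}{\rho_r(x)}\,\dd x\,\mu_*(\dd x_0),\qquad
k=\begin{cases}\max\{1,\min\{d,\cI(r_M)\}\}&\text{in case (E)},\\ d+R^2&\text{in case (S)}.\end{cases}
\end{equation}

\begin{remark}\label{r:k}
$\cI(r)\in[0,\infty]$ is the R\'enyi divergence of order two between the law of $(X_0,X_0+rW)$ and the product of its marginals. By the data processing inequality it is nonincreasing in $r$. If $N$ balls of radius $t$ cover the support of $\mu_*$, then $\cI(r)\le\log N+4t^2/r^2$ (Lemma~\ref{l:cover}). In case (E) we thus have $k\le4d_\star$, for the intrinsic dimension $d_\star$ of \cite[Definition 4.1]{CCDR}. In particular, $k\le\max\{1,\log N\}$ when $\mu_*$ has $N$ atoms, so that $\rho_{r_M}$ is a mixture of $N$ Gaussians. Shannon information plays a similar role for a first-order sampler in \cite{AB}.
\end{remark}

\begin{theorem}\label{t:main}
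Under Assumptions~\ref{a:score} and~\ref{a:scheme}, there is a constant $C$, depending only on $B$, such that for every $\delta\in(0,1]$
\begin{equation}\label{e:main}
\TV(\rho_{r_M},\widetilde\rho_M)\le\TV(\rho_{r_0},\widetilde\rho_0)+L\bigl(C(k+p)\eta_{\max}\bigr)^p+C\Bigl(\frac\eps\delta+\omega(\delta)\Bigr)+C\sqrt k\,\ell^{3/2}\eps .
\end{equation}
Here $\ell=3+\log_+(ksL/\eps)$, and the last term is $0$ if $\eps=0$. If $\omega(\delta)\le\Lambda\delta^\gamma$ on $(0,1]$ for some $\gamma\in(0,1]$, then the third term can be replaced by
\begin{equation}\label{e:holder}
C\Lambda^{\frac1{1+\gamma}}\eps^{\frac\gamma{1+\gamma}} .
\end{equation}
For $\widetilde\rho_0=\cN(0,r_0^2I)$, the first term is at most $\E|X_0|/r_0$.
\end{theorem}

We deduce Theorem~\ref{t:main} from a bound in terms of the Jacobian error, which is the setting of \cite{LWCC,LHC,TY,LZWC,WH}.

\begin{theorem}\label{t:jac}
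Under the same assumptions, with $C$ depending only on $B$,
\[
\TV(\rho_{r_M},\widetilde\rho_M)\le\TV(\rho_{r_0},\widetilde\rho_0)+L\bigl(C(k+p)\eta_{\max}\bigr)^p+C\bigl(\sqrt k\,\eps+\eps_{\rm Jac}\bigr).
\]
\end{theorem}

\begin{corollary}\label{c:cost}
Let $\eps_0\in(0,1)$ and use a geometric grid. The discretization term in Theorems~\ref{t:main} and~\ref{t:jac} is at most $\eps_0$ for some $M\lesssim_B(k+p)L(L/\eps_0)^{1/p}$. For $p=\lceil\log(L/\eps_0)\rceil$, there is a scheme of type {\rm(E)} with $B=2$ that achieves this with $O(L(k+p)p^2)$ score evaluations in total.
\end{corollary}

\subsection{Proof Mechanism Below $C^2$ Score Regularity}
As in \cite{LWCC}, we follow the density ratio along a step, through the residual
\[
\cR(x)=\log\frac{\rho_{r_{i+1}}(\Phi_i(x))\det\nabla\Phi_i(x)}{\rho_{r_i}(x)} .
\]
It vanishes for the exact flow. As in \cite{HHL25}, we compare the learned step with the \emph{oracle} step, which uses the true score, and we apply the order conditions only to the oracle step. The proof has three parts.

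First, we write $\cR(x)$ in terms of the single posterior $\pi_{r_i,x}$. In case (E) the ambient dimension cancels from this formula. The oracle residual is holomorphic in the step size on a disc of radius about $1/k$, so the Schwarz lemma bounds it to every order at once. Complex reweighting of the posterior has been used to prove analyticity of the score and of the flow in \cite{GJ,Settling,WZ}, and \cite{GJ} also discusses its use for Runge--Kutta truncation errors. We apply it to the density residual of the numerical map. On the disc, the first-order terms cancel and leave a quantity whose mean over noise levels is $O(k)$. This removes the extra dimension factor in \eqref{e:old}.

Second, we treat the score errors as a forcing term in the same formula. The learned map may fail to be invertible, but we show that it is injective on the set where this forcing is small. For this we extend the Gaussian Lusin--Lipschitz inequality of Ambrosio, Bru\`e and Trevisan \cite{ABT} to Gaussian mixtures.

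Third, we bound the Jacobian error by interpolation, an idea from \cite{HHL24,HHL25}. We use Hermite expansions around each data point in place of their coordinatewise Gagliardo--Nirenberg inequality. No factor of $d$ appears, and fractional regularity is allowed.

\begin{remark}\label{r:relu}
For twice differentiable networks, \eqref{e:hermite} gives $\omega_r(\delta)\le\sqrt2\,\delta r^2\|\nabla^2\hn_r\|_r$. So $\gamma=1$ needs only a mean-square bound on the second derivatives. For a ReLU network, $\nabla\hn_r$ is constant on each cell of an arrangement of finitely many hyperplanes, say $N$. A given hyperplane separates the two points in \eqref{e:modulus} with probability $O(\delta)$, because $W+W_\delta$ and $W-W_\delta$ are independent. Hence $\omega_r(\delta)\lesssim r\sup|\nabla\hn_r|\sqrt{N\delta}$, and \eqref{e:holder} holds with $\gamma=1/2$ and a constant $\Lambda$ that depends on the network.
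\end{remark}

\section{Results for General Forward Process}\label{s:general}

\subsection{General Forward Process and Its Solvers}
Consider $\dd X_t=-\frac12\beta_tX_t\,\dd t+\sqrt{\beta_t}\,\dd\mathsf B_t$ on $[0,T]$, with $\mathsf B$ a Brownian motion. The Ornstein--Uhlenbeck process is the case $\beta\equiv2$. The variable $X_t$ has the law of $\lambda_tX_0+\sigma_tW$, where $\lambda_t=\exp(-\frac12\int_0^t\beta)$ and $\sigma_t^2=1-\lambda_t^2$. Let $\varrho_t$ be the density of $X_{T-t}$, and let $s_t\approx\nabla\log\varrho_t$ be the learned score. The sampler integrates
\begin{equation}\label{e:vp}
\partial_tY_t=\tfrac12\beta_{T-t}\bigl(Y_t+s_t(Y_t)\bigr)
\end{equation}
on a grid $0=t_0<\dots<t_M=T-\tau$, with steps $H_i=t_{i+1}-t_i\le H_{\max}$. We write $\widetilde\varrho_t$ for the law of the numerical solution.

A \emph{standard scheme} is a tableau of order $p$ applied to \eqref{e:vp}. The \emph{exponential schemes} are those of orders $p=1,2,3$ in \cite[Section 4.2]{HHL25}, with the nodes chosen there. They are written out in \eqref{e:exp}. The link with \eqref{e:ode} is the substitution
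\begin{equation}\label{e:subst}
r(t)=\frac{\sigma_{T-t}}{\lambda_{T-t}},\quad x=\frac{Y}{\lambda_{T-t}},\quad
\hn_{r(t)}(x)=-\sigma_{T-t}\,s_t(\lambda_{T-t}x),\quad
\frac{\dd\log r}{\dd t}=-\frac{\beta_{T-t}}{2\sigma_{T-t}^2}.
\end{equation}

\subsection{Convergence Analysis}
\begin{assumption}\label{a:vp}
Let $T\ge1$ and $0<\tau<T$. The schedule is $C^{p+1}$, with $C_\beta^{-1}\le\beta\le C_\beta$ and $|\beta^{(\nu)}|\le C_\beta$ for $\nu\le p+1$. For a finite set $\mathbb T\subset[0,T-\tau]$ that contains all stage times,
\[
\sum_iH_i\sum_{t\in[t_i,t_{i+1}]\cap\mathbb T}\sigma_{T-t}^2\int|s_t-\nabla\log\varrho_t|^2\varrho_t\le\es^2 .
\]
For $t\in\mathbb T$, the map $s_t$ is $C^2$, and every entry of $\nabla^2s_t$ is bounded in absolute value by $\widetilde K\sigma_\tau^{-6}$.
\end{assumption}

\begin{theorem}\label{t:general}
Let Assumption~\ref{a:vp} hold, and consider either of the following cases.
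\begin{enumerate}
\item[(i)] The scheme is standard, $\mu_*$ is supported in $[-D,D]^d$, and $k=d$.
\item[(ii)] The scheme is exponential, $\mu_*$ is arbitrary, and $k=\max\{1,\min\{d,\cI(\sigma_\tau/\lambda_\tau)\}\}$.
\end{enumerate}
Then
\begin{equation}\label{e:general}
\TV(\varrho_{T-\tau},\widetilde\varrho_{T-\tau})\le\TV(\varrho_0,\widetilde\varrho_0)+C\sigma_\tau^{-4}T^{\frac34}d^{\frac34}\es^{\frac12}+C\Bigl(T+\log\frac1{\sigma_\tau}\Bigr)\Bigl(\frac{kH_{\max}}{\sigma_\tau^2}\Bigr)^p .
\end{equation}
The constant $C$ depends only on the scheme, $C_\beta$, $\widetilde K$ and, in case {\rm(i)}, $D$.
\end{theorem}

The theorems of \cite{HHL25} assume in addition bounds on $s_t$ and $\nabla s_t$, compact support in both cases, and a step size below a constant times $\sigma_\tau^6/(d\log2d)$. Their score term has the same factor $\sigma_\tau^{-4}T^{3/4}$. The factor $\sigma_\tau^{-2p}$ in \eqref{e:general} arises only from measuring the steps by $H_{\max}$. On a grid that is geometric in $r$, the stopping time enters the discretization term of Theorem~\ref{t:main} only through $L$ and $k$.

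\section{Discrete ODE Flows and Main Proofs}

The main work is the following estimate for one step.

\begin{theorem}\label{t:step}
Under Assumptions~\ref{a:score} and~\ref{a:scheme}, there are $c,C>0$, depending only on $B$, such that $(k+p)\eta_i\le c$ implies
\begin{align*}
\TV\bigl((\Phi_i)_\#\rho_{r_i},\rho_{r_{i+1}}\bigr)\le{}&C^p(k+p)^{p-1}\eta_i^{p+1}\bigl(k+\|\Sigma_{r_i}\|_{r_i}^2\bigr)\\
&+C\eta_i\sum_{l=1}^s\bigl(\sqrt k\,\|\er_{r_{il}}\|_{r_{il}}+r_{il}\|\nabla\er_{r_{il}}\|_{r_{il}}\bigr).
\end{align*}
\end{theorem}

Until the end of Section~\ref{s:step} we fix $i$, and write $\eta=\eta_i$ and $\varsigma=\min\{1,r_i\}$. We divide all lengths by $r_i$, so that the step starts at level $1$. In case (S) we then have $\varsigma|X_0|\le R$. A function of $x$ under $\E$ or $\PP$ is evaluated at $X=X_0+W$.

\subsection{One-Step Maps in Posterior Coordinates}
Fix $x\in\R^d$, and let $\av\cdot$ denote the average over $X_0\sim\pi_{1,x}$. Put
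\begin{gather*}
m=\av{X_0},\qquad z=x-m=n_1(x),\qquad\xi=m-X_0,\qquad\Sigma=\av{\xi\xi^\top}=\Sigma_1(x)=\nabla m(x),\\
Q=|\xi|^2+|z\cdot\xi|,\qquad G=z\cdot\xi+|\xi|^2-\tr\Sigma .
\end{gather*}
Note that $\av\xi=0$ and $\av G=0$. Two functions of $x$ control the step:
\begin{equation}\label{e:kappa}
\kappa=k+56\log\av{e^{Q/28}}+\mathbf 1_{\rm(S)}\bigl(|z|^2+\varsigma^2|x|^2\bigr),\qquad
\fa=\kappa+\av{G^2}+|\Sigma|^2 .
\end{equation}
The next lemma is proved in Appendix~\ref{a:moments}. It holds with any level $r\ge r_M$ in place of $r_i$.

\begin{lemma}\label{l:moments}
The function $\kappa\ge1$ is finite everywhere, and:
\begin{enumerate}
\item[(a)] $\E\av{e^{Q/28}}\le e^{2k}$ and $\E\kappa\lesssim k$.
\item[(b)] $\E[\kappa^{\nu+2};\kappa>K_\nu]\le K_\nu^\nu$ for every integer $\nu\ge0$, where $K_\nu=C_u(k+\nu)$.
\item[(c)] $\E\fa\lesssim k+\E|\Sigma|^2$.
\end{enumerate}
\end{lemma}

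For $u\in\C$ near $1$ and $w\in\C^d$, let $v=u^{-1}-1$ and
\[
\Theta=-vG-\tfrac12v^2|\xi|^2-u^{-1}\xi\cdot w,\quad Z=\av{e^\Theta},\quad
\bar\xi=\frac{\av{\xi e^\Theta}}Z,\quad S=\frac{\av{\xi\xi^\top e^\Theta}}Z-\bar\xi\bar\xi^\top .
\]
For real $(u,w)$ with $u>0$, consider the point $y=m+u(z+w)$. We have $x-X_0=z+\xi$ and $(y-X_0)/u=(z+\xi)+(w+v\xi)$. Expanding the square in the Gaussian kernel gives $\pi_{u,y}=Z^{-1}e^\Theta\pi_{1,x}$ and
\begin{equation}\label{e:tiltid}
\frac{u^d\rho_u(y)}{\rho_1(x)}=Ze^{-z\cdot w-\frac12w\cdot w-v\tr\Sigma},\qquad
n_u(y)=z+w+\frac{\bar\xi}u,\qquad u\nabla n_u(y)=I-\frac S{u^2}.
\end{equation}

\begin{lemma}\label{l:tilt}
We have $\tr\Sigma\le\kappa\le\fa\lesssim\kappa^2$. There is a universal $c_1$ such that $Z,\bar\xi,S$ are holomorphic on $\{\kappa|u-1|+\sqrt\kappa|w|<c_1\}$. If $|u-1|\le\theta$ and $\kappa\theta+\sqrt\kappa|w|<c_1$, then, with $\Delta=\theta\sqrt\fa+\sqrt\kappa|w|$,
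\begin{gather}
\av{|e^\Theta-1|}\lesssim\Delta,\qquad|Z-1|\lesssim\Delta^2,\qquad|\bar\xi|\lesssim\fa^{1/4}\Delta,\qquad|S|\lesssim\sqrt\fa,\label{e:tilt1}\\
\bigl|u^{-2}\tr S+u^{-1}z\cdot\bar\xi-\tr\Sigma\bigr|\lesssim\sqrt\fa\,\Delta .\label{e:tilt2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{e:kappa}, $\av{e^{Q/28}}\le e^{\kappa/56}$. Jensen's inequality gives $|\Sigma|\le\tr\Sigma\le\av Q\le\kappa/2$. Let $\cW=e^{Q/(224\kappa)}$. Then
\[
\av{\cW(1+Q)^2\mathbf 1_{Q>\kappa}}\lesssim\av{e^{Q/112}\mathbf 1_{Q>\kappa}}\le e^{-3\kappa/112}\av{e^{Q/28}}\le1 .
\]
Also $\cW\le2$ on $\{Q\le\kappa\}$, and $|G|\le2\max\{Q,\kappa\}$. Splitting at $Q=\kappa$ gives $\fa\lesssim\kappa^2$ and
\begin{equation}\label{e:weighted}
\av{\cW|\xi|^{2\nu}}\lesssim\kappa^\nu\ \ (\nu=0,1,2),\qquad\av{\cW G^2}\lesssim\fa,\qquad|\av{\cW\xi\xi^\top}|\lesssim|\Sigma|+1\lesssim\sqrt\fa .
\end{equation}
The last bound uses $0\preceq\av{\cW\xi\xi^\top\mathbf 1_{Q\le\kappa}}\preceq2\Sigma$.

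Next, $|v|\le2\theta$ and $|\Theta|\lesssim c_1(1+Q/\kappa)$. So $e^{|\Theta|}\le2\cW$ for small $c_1$, and the averages defining $Z,\bar\xi,S$ are holomorphic by dominated convergence. We have $\Delta\lesssim c_1$ and
\[
\av{\cW|\Theta|^2}\lesssim\theta^2\fa+\theta^4\kappa^2+\kappa|w|^2\lesssim\Delta^2,\qquad
|\av\Theta|=\tfrac12|v|^2\tr\Sigma\lesssim\Delta^2 .
\]
Since $|e^\Theta-1|\le2\cW|\Theta|$ and $|e^\Theta-1-\Theta|\le\cW|\Theta|^2$, the first two bounds in \eqref{e:tilt1} follow. In particular $|Z-1|\le1/2$.

Both $\xi$ and $G$ are centered. For a unit vector $b\in\C^d$, Cauchy--Schwarz and \eqref{e:weighted} give
\[
|\av{(b\cdot\xi)e^\Theta}|\lesssim\av{\cW|b\cdot\xi|^2}^{1/2}\Delta\lesssim\fa^{1/4}\Delta,\qquad
|\av{Ge^\Theta}|\lesssim\sqrt\fa\,\Delta .
\]
This bounds $\bar\xi$. With primes denoting an independent copy under $\av\cdot$,
\[
|\av{\xi\xi^\top e^\Theta}|^2\le\av{|e^\Theta||e^{\Theta'}|(\xi\cdot\xi')^2}\le4|\av{\cW\xi\xi^\top}|^2\lesssim\fa .
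\]
This bounds $S$. Finally, $|\tr S|\lesssim\kappa$ by \eqref{e:weighted}, and
\[
u^{-2}\tr S+u^{-1}z\cdot\bar\xi=u^{-1}\bigl(\tr\Sigma+Z^{-1}\av{Ge^\Theta}-\bar\xi\cdot\bar\xi+v\tr S\bigr).
\]
Since $\theta\kappa\le\theta\fa\le\sqrt\fa\Delta$, this proves \eqref{e:tilt2}.
\end{proof}

We now write the stages in these coordinates. Put $\er_l=\er_{u_l}$. If $\er_l$ is differentiable at $x_l$ for all $l<j$, then $x\mapsto x_j$ is differentiable at $x$, and we define $w_j$ and $P_j$ by
\begin{equation}\label{e:wP}
x_j=m+u_j(z+w_j),\qquad\nabla x_j=u_j(I+P_j).
\end{equation}
A subscript $l$ on $v,Z,\bar\xi,S$ means evaluation at $(u_l,w_l)$. Substituting \eqref{e:tiltid} into \eqref{e:scheme} and into its derivative gives
\begin{equation}\label{e:rec}
u_jw_j=\sum_{l<j}A_{jl}\Bigl(w_l+\frac{\bar\xi_l}{u_l}\Bigr)+f_j,\qquad
u_jP_j=\sum_{l<j}A_{jl}\Bigl(P_l-\frac{S_l(I+P_l)}{u_l^2}\Bigr)+F_j .
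\end{equation}
The forcing $(f_j,F_j)$ is the sum of a part due to the scheme and a part due to the score error:
\begin{equation}\label{e:forcing}
\begin{aligned}
(f_j^\circ,F_j^\circ)&=\bigl(\alpha_jx+\chi_jz,\ (\alpha_j+\chi_j)I\bigr),\\
(f_j^\er,F_j^\er)&=\sum_{l<j}A_{jl}\bigl(\er_l(x_l),\ u_l\nabla\er_l(x_l)(I+P_l)\bigr).
\end{aligned}
\end{equation}
When $|P_j|\le1/2$, we set
\begin{equation}\label{e:res}
\cR_j=\tr\log(I+P_j)-z\cdot w_j-\tfrac12w_j\cdot w_j-v_j\tr\Sigma+\log Z_j .
\end{equation}
Then $\det\nabla x_j>0$, and the factors $u_j^d$ from \eqref{e:tiltid} and \eqref{e:wP} cancel, leaving
\begin{equation}\label{e:ratio}
\rho_{u_j}(x_j)\det\nabla x_j=e^{\cR_j}\rho_1(x).
\end{equation}

We study \eqref{e:rec} for arbitrary complex data, and measure the forcing by the norm
\[
\|(f,F)\|_*=\sqrt\kappa\,|f|+|F|+|\tr F-z\cdot f| .
\]

\begin{proposition}\label{p:rec}
There is a universal $c_2$ with the following property. Let $u_j,A_{jl},f_j,F_j$ be complex data, for any finite number of stages, such that
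\[
|u_j-1|+\sum_l|A_{jl}|\le\theta,\quad\Bigl|\sum_lA_{jl}-(u_j-1)\Bigr|\le\theta^2,\quad\|(f_j,F_j)\|_*\le\psi,\quad\kappa\theta+\psi\le c_2 .
\]
Then \eqref{e:rec} and \eqref{e:res} define $w_j,P_j,\cR_j$ as holomorphic functions of the data, Lemma~\ref{l:tilt} applies at each $(u_j,w_j)$, and
\[
|P_j|\le\tfrac12,\qquad\sqrt\kappa\,|w_j|+|P_j|\lesssim\theta\sqrt\fa+\psi,\qquad|\cR_j|\lesssim\theta^2\fa+\psi .
\]
\end{proposition}

\begin{proof}
Let $\Delta_*=\theta\sqrt\fa+\psi\lesssim c_2$. We show by induction that $\sqrt\kappa|w_j|\le3\Delta_*$ and $|P_j|\le1/2$. If this holds for $l<j$, then Lemma~\ref{l:tilt} applies at $(u_l,w_l)$ with $\Delta\le4\Delta_*$. Using $|u_j|\ge1/2$ and $\fa^{1/4}\lesssim\sqrt\kappa$, we get
\[
\sqrt\kappa|w_j|\le2\psi+C_u\theta\kappa\Delta_*\le3\Delta_*,\qquad|P_j|\le2\psi+C_u\theta\sqrt\fa\le\tfrac12
\]
for small $c_2$. This closes the induction and gives $|P_j|\lesssim\Delta_*$. Each stage is a composition of holomorphic maps.

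Put $E_*=\theta^2\fa+\psi$, so that $\Delta_*^2\lesssim E_*$, and let $T_j=\tr P_j-z\cdot w_j$. By \eqref{e:rec}, \eqref{e:tilt2} and $|\tr(S_lP_l)|\lesssim\sqrt\fa\Delta_*$,
\begin{align*}
u_jT_j&=\sum_{l<j}A_{jl}(T_l-\tr\Sigma)+O(\theta\sqrt\fa\Delta_*+\psi)\\
&=\sum_{l<j}A_{jl}T_l+(1-u_j)\tr\Sigma+O(E_*).
\end{align*}
Let $T_j'=T_j-v_j\tr\Sigma$. Since $u_jv_j=1-u_j$ and $\theta|v_l|\tr\Sigma\lesssim E_*$, we obtain $u_jT_j'=\sum_{l<j}A_{jl}T_l'+O(E_*)$. Hence $\max_j|T_j'|\le2\theta\max_j|T_j'|+O(E_*)$, and so $|T_j'|\lesssim E_*$. Finally, $|\tr P_j^\nu|\le|P_j|^\nu$ for $\nu\ge2$. Therefore
\[
|\cR_j-T_j'|\lesssim|P_j|^2+|w_j|^2+|Z_j-1|\lesssim\Delta_*^2\lesssim E_* .\qedhere
\]
\end{proof}

\subsection{The Oracle Runge--Kutta Map}
We first make the coefficients holomorphic in $h$. Replace each of $u_j,A_{jl},\alpha_j$ by the polynomial of degree at most $p+1$ that has the same derivatives of orders $0,\dots,p$ at $h=0$ and the same value at $h=\eta$. This leaves the actual step unchanged. It changes the coefficients by a multiple of $h^{p+1}$ at most, so the order remains $p$. The replacement is linear, so it preserves the identities in Assumption~\ref{a:scheme}(c).

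By Taylor's formula with integral remainder, the coefficient of $h^\nu$ in the vector $(u_j,(A_{jl})_l)$ has $\ell^1$ norm at most $B^\nu$. That of $\alpha_j$ is at most $\varsigma B^\nu$. For complex $h$ with $2B|h|\le\theta\le1$ we thus have
\begin{equation}\label{e:coef}
|u_j-1|+\sum_l|A_{jl}|\le\theta,\qquad|\chi_j|\le\theta^2,\qquad|\alpha_j|\le\varsigma\theta^2,\qquad\|(f_j^\circ,F_j^\circ)\|_*\le8\kappa\theta^2 .
\end{equation}
For the last bound, the forcing vanishes in case (E), while in case (S) each of $d$, $|z|^2$ and $\varsigma^2|x|^2$ is at most $\kappa$.

Let $c_3=c_2/(36B)$. For $|h|\le c_3/\kappa$ and $\theta=2B|h|$ we have
\begin{equation}\label{e:half}
\kappa\theta+8\kappa\theta^2\le c_2/2 .
\end{equation}
On this disc, let $\cR^\circ(h)$ be the residual $\cR_{s+1}$ with the coefficients at $h$ and the forcing $(f^\circ,F^\circ)$.

\begin{lemma}\label{l:oracle}
If $\kappa\eta\le c_3$, then $|\cR^\circ(\eta)|\le C^p\fa\kappa^{p-1}\eta^{p+1}$, where $C$ depends only on $B$.
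\end{lemma}

\begin{proof}
Let $h_0=c_3/\kappa$. By Proposition~\ref{p:rec}, $\cR^\circ$ is holomorphic on $|h|\le h_0$, and $|\cR^\circ|\lesssim_Bh_0^2\fa$ there.

For small real $h$, let $\overline\Phi_h$ be the step with $\hn=n$. Let $\Psi_u$ be the local flow of \eqref{e:ode} from level $1$ to level $u$. The function $\overline\Phi_h(x')-\Psi_{u_{s+1}(h)}(x')$ is smooth in $(h,x')$ near $(0,x)$. By the order condition, its $h$-derivatives of orders $0,\dots,p$ vanish at $h=0$ for every $x'$. The same is then true of its Jacobian in $x'$. The continuity equation gives $\rho_u(\Psi_u)\det\nabla\Psi_u=\rho_1$. Comparing with \eqref{e:ratio}, we see that $\cR^\circ$ has a zero of order at least $p+1$ at $h=0$. The Schwarz lemma yields $|\cR^\circ(\eta)|\lesssim_Bh_0^2\fa\,(\eta/h_0)^{p+1}$.
\end{proof}

\subsection{The Learned Runge--Kutta Map}
From now on $h=\eta$ and $\theta=2B\eta$. Let $\cM_l$ be the function given by Lemma~\ref{l:lusin} for $\er_l$ at level $u_l$, and set
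\[
\Gamma_l=u_l|\nabla\er_l|+|u_l\dv\er_l-n_{u_l}\cdot\er_l|+u_l\cM_l .
\]
We put $\Gamma_l=\infty$ on the null set where $\er_l$ is not differentiable. The function $u_l\dv\er_l-n_{u_l}\cdot\er_l$ is the conditional expectation of $u_l\dv\er_l-W\cdot\er_l$ given $X_0+u_lW$. Apply \eqref{e:skorokhod} to $\er_l(X_0+u_l\,\cdot)$ at fixed $X_0$. Together with Lemma~\ref{l:lusin}, this gives
\begin{equation}\label{e:Gamma}
\|\Gamma_l\|_{u_l}\lesssim\|\er_l\|_{u_l}+u_l\|\nabla\er_l\|_{u_l}.
\end{equation}
For a small $c_4\le c_3$, depending only on $B$, define
\[
g_l(x)=\sqrt{\kappa(x)}\,|\er_l(x_l)|+\Gamma_l(x_l),\qquad
\cG_1=\{\eta\kappa\le c_4\},\qquad\cG_{j+1}=\cG_j\cap\{\eta g_j\le c_4\}.
\]

\begin{lemma}\label{l:learned}
If $x\in\cG_j$, then for every $l\le j$ the map $x_l$ is differentiable at $x$, and
\[
\sqrt\kappa|w_l|\lesssim_Bc_4,\qquad|P_l|\le\tfrac12,\qquad|\cR_l|\le1 .
\]
If $x\in\cG_{s+1}$, then $|\cR_{s+1}-\cR^\circ(\eta)|\lesssim_B\eta\sum_{l=1}^sg_l$.
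\end{lemma}

\begin{proof}
Differentiability follows from the chain rule, since $g_l<\infty$ for $l<j$. We show by induction on $j$ that on $\cG_j$
\begin{equation}\label{e:psi}
\|(f_j^\er,F_j^\er)\|_*\le2\theta\max_{l<j}g_l\le4Bc_4 .
\end{equation}
For $j=1$ the left side is zero. Suppose \eqref{e:psi} holds for all smaller indices. By \eqref{e:coef}, Proposition~\ref{p:rec} applies to the first $j-1$ stages with $\kappa\theta+\psi\lesssim_Bc_4$. For $l<j$ and small $c_4$, it gives $|P_l|\le1/2$ and
\[
|n_{u_l}(x_l)-z|=|w_l+\bar\xi_l/u_l|\le\sqrt\kappa .
\]
At the point $x_l$ we have
\[
\tr\bigl(u_l\nabla\er_l(I+P_l)\bigr)-z\cdot\er_l=(u_l\dv\er_l-n_{u_l}\cdot\er_l)+(n_{u_l}-z)\cdot\er_l+u_l\tr(\nabla\er_lP_l).
\]
So the $l$-th pair in \eqref{e:forcing} has norm at most $2g_l$, which proves \eqref{e:psi}. Proposition~\ref{p:rec}, applied to the first $j$ stages, now gives the three bounds.

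Let $x\in\cG_{s+1}$ and $\psi_\er=2\theta\max_{l\le s}g_l$. We may assume $\psi_\er>0$. Freeze the values $(f_j^\er,F_j^\er)$, and solve \eqref{e:rec} with the forcing $(f_j^\circ,F_j^\circ)+\zeta(f_j^\er,F_j^\er)$. By \eqref{e:half} and Proposition~\ref{p:rec}, the last residual is holomorphic and $O(1)$ on $|\zeta|\le c_2/(2\psi_\er)$. This radius exceeds $1$ for small $c_4$. The residual equals $\cR^\circ(\eta)$ at $\zeta=0$ and $\cR_{s+1}$ at $\zeta=1$. By the Schwarz lemma their difference is $O(\psi_\er)$.
\end{proof}

\begin{lemma}\label{l:inj}
For $1\le j\le s+1$, the map $x\mapsto x_j$ is injective on $\cG_j$.
\end{lemma}

\begin{proof}
Let $x,x'\in\cG_j$ satisfy $x_j=x_j'$, where primes refer to $x'$. We may assume $\kappa:=\kappa(x)\le\kappa(x')$, and we use Lemma~\ref{l:tilt} with base point $x$. Put $b=c_4/\sqrt\kappa$. Lemma~\ref{l:learned} gives $|w_l|,|w_l'|\lesssim_Bb$ for $l\le j$. By \eqref{e:wP},
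\begin{equation}\label{e:diff}
x_l-x_l'=u_l(x-x')+(1-u_l)\bigl(m(x)-m(x')\bigr)+u_l(w_l-w_l').
\end{equation}
The map $m$ is monotone, since $\nabla m\succeq0$, and $0<u_j\le1$. Taking $l=j$ and pairing with $x-x'$, we get $|x-x'|\le|w_j-w_j'|\lesssim_Bb$.

Every point of the segment $[x,x']$ is therefore of the form $m+z+w$ with $|w|\lesssim_Bb$. Lemma~\ref{l:tilt} with $u=1$ gives $|\nabla m|\lesssim\kappa$ on this segment. Since $1-u_l\le\eta$, \eqref{e:diff} yields $|x_l-x_l'|\lesssim_Bb$ for all $l\le j$.

Hence every point of $[x_l,x_l']$ is of the form $m+u_l(z+w)$ with $|w|\lesssim_Bb$. By \eqref{e:tiltid} and \eqref{e:tilt1}, the operator norm of $\nabla n_{u_l}$ is $O(\kappa)$ on that segment. Moreover, both $\pi_{u_l,x_l}$ and $\pi_{u_l,x_l'}$ are within $O_B(c_4)$ of $\pi_{1,x}$ in total variation. For small $c_4$, Lemma~\ref{l:lusin} thus applies to the pair $x_l,x_l'$. Using the definition of $\cG_j$, we find for $l<j$ that
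\[
|\hn_{u_l}(x_l)-\hn_{u_l}(x_l')|\lesssim\bigl(\kappa+\cM_l(x_l)+\cM_l(x_l')\bigr)|x_l-x_l'|\lesssim\frac{c_4}\eta|x_l-x_l'| .
\]
Now \eqref{e:scheme} and \eqref{e:coef} give, for $l\le j$,
\[
|x_l-x_l'-(x-x')|\lesssim_Bc_4\Bigl(|x-x'|+\max_{l'<l}|x_{l'}-x_{l'}'|\Bigr).
\]
For small $c_4$, induction on $l$ shows that the left side is at most $|x-x'|/2$. At $l=j$ this forces $x=x'$.
\end{proof}

\subsection{Proof of the One-Step Theorem~\ref{t:step}}\label{s:step}
Each map $x_j$ is locally Lipschitz, and it is injective on the Borel set $\cG_j$. The area formula and \eqref{e:ratio} give, for Borel $f\ge0$,
\begin{equation}\label{e:area}
\E[f(x_j)e^{\cR_j};\cG_j]\le\int f\rho_{u_j}.
\end{equation}
Take $j=s+1$, let $f$ be an indicator function, and use $e^{\cR}\ge1-|\cR|$. This yields
\begin{equation}\label{e:tv}
\TV\bigl((\Phi_i)_\#\rho_1,\rho_{1-\eta}\bigr)\le\PP(\cG_{s+1}^c)+\E[|\cR_{s+1}|;\cG_{s+1}].
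\end{equation}

\textbf{Estimate for the score error.}
On $\cG_j$ we have $|\cR_j|\le1$. Hence \eqref{e:area}, Cauchy--Schwarz, $\E\kappa\lesssim k$ and \eqref{e:Gamma} give
\begin{equation}\label{e:gj}
\E[g_j;\cG_j]\lesssim\sqrt k\,\|\er_j\|_{u_j}+u_j\|\nabla\er_j\|_{u_j}.
\end{equation}
By Markov's inequality, $\PP(\cG_j\setminus\cG_{j+1})\le(\eta/c_4)\E[g_j;\cG_j]$. Together with Lemmas~\ref{l:oracle} and~\ref{l:learned}, this bounds the right side of \eqref{e:tv} by
\[
\PP(\cG_1^c)+C^p\eta^{p+1}\E[\fa\kappa^{p-1}]+C\eta\sum_{j=1}^s\E[g_j;\cG_j].
\]
By \eqref{e:gj}, the last term has the required form.

\textbf{Estimate for the discretization error.}
Let $K=K_{p-1}$ be as in Lemma~\ref{l:moments}, and choose $c$ so that $\eta K\le c_4$. That lemma and $\fa\lesssim\kappa^2$ give
\begin{align*}
\PP(\cG_1^c)&\le(\eta/c_4)^{p+1}\E[\kappa^{p+1};\kappa>K]\le(\eta/c_4)^{p+1}K^{p-1},\\
\E[\fa\kappa^{p-1}]&\lesssim K^{p-1}\E\fa+\E[\kappa^{p+1};\kappa>K]\lesssim K^{p-1}\bigl(k+\E|\Sigma|^2\bigr).
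\end{align*}
Undoing the rescaling completes the proof.\qed

\subsection{Proofs of the Main Total Variation Bounds}

\begin{proof}[Proof of Theorem~\ref{t:jac}]
We may assume $(k+p)\eta_{\max}\le\min\{c,1/2\}$, since otherwise the bound exceeds $1$ for large $C$. Total variation does not increase under measurable maps. So the final error is at most the initial error plus the sum of the bounds in Theorem~\ref{t:step}. The score terms add up to $C(\sqrt k\eps+\eps_{\rm Jac})$. By Lemma~\ref{l:sum}, the other terms add up to at most
\[
C^p(k+p)^{p-1}\eta_{\max}^p\sum_i\eta_i\bigl(k+\|\Sigma_{r_i}\|_{r_i}^2\bigr)\lesssim L\bigl(C(k+p)\eta_{\max}\bigr)^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\eps=0$, then $\eps_{\rm Jac}=0$ and Theorem~\ref{t:jac} applies. Otherwise use Lemma~\ref{l:interp} with $\nu=\lceil\ell\rceil$ at each stage level, and sum with the weights $\eta_i$. Since $ksLe^{-\nu}\le\eps$, we get
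\[
\eps_{\rm Jac}\lesssim\eps/\delta+\omega(\delta)+\sqrt k\,\ell^{3/2}\eps .
\]
Theorem~\ref{t:jac} now gives \eqref{e:main}. For \eqref{e:holder}, take $\delta=\min\{1,(\eps/\Lambda)^{1/(1+\gamma)}\}$. If $\delta=1$, then $\eps/\delta+\omega(\delta)\le2\eps$, which is absorbed by the last term of \eqref{e:main}. The bound on the initial error follows by averaging $\TV(\cN(x_0,r_0^2I),\cN(0,r_0^2I))\le|x_0|/r_0$ over $\mu_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cost}]
A geometric grid has $\eta_{\max}\le L/M$, which gives the first claim. For the second we use the classical iterated Gauss scheme; see \cite[Sections II.7 and II.11]{HNW}. Iterated collocation was used for diffusion sampling in \cite{LZWC,GCS,WH}.

Let $\mathsf c_1,\dots,\mathsf c_p$ be the Gauss--Legendre nodes of $[0,1]$, with Lagrange polynomials $q_l$. The collocation method has matrix $a_{jl}=\int_0^{\mathsf c_j}q_l$, weights $\int_0^1q_l$ that are positive and sum to $1$, and order $2p$. Gauss quadrature is exact in degree $2p-2$, so $\int_0^1(\sum_l\pm q_l)^2=1$ for every choice of signs. By Cauchy--Schwarz, $\sum_l|a_{jl}|\le1$.

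Initialize the $p$ stages by Euler steps, perform $p-1$ fixed point iterations of the stage equations, and apply the weights. The result is an explicit tableau with $s=p^2+1$ stages, whose row sums equal the nodes. Each iteration gains one power of $h$ relative to the collocation stages, so the order is at least $p$. The scheme \eqref{e:direct} then has $B=2$. Since $(L/\eps_0)^{1/p}\le e$, the total cost is $sM\lesssim L(k+p)p^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:general} for the General Forward Process}
In this proof, implied constants have the same dependence as $C$ in the theorem. Put $r_i=r(t_i)$. By \eqref{e:subst},
\[
\eta_i\le\log(r_i/r_{i+1})\lesssim H_i\sigma_\tau^{-2},\qquad L\lesssim T+\log(1/\sigma_\tau)\lesssim T\sigma_\tau^{-2}.
\]
If $\eta_{\max}>1/2$, then \eqref{e:general} is trivial. Otherwise Lemma~\ref{l:coef} verifies Assumption~\ref{a:scheme}, and gives $\eta_i\sigma_{T-t_i}^2\lesssim H_i$. In case (i), the dimension in \eqref{e:k} is at most $(1+D^2)d$. The bound on $\nabla^2s_t$ implies Assumption~\ref{a:score}. So Theorem~\ref{t:main} applies, and its discretization term has the required size.

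At a stage time $t$, the norm $\|\er_{r(t)}\|_{r(t)}$ equals $\sigma_{T-t}\|s_t-\nabla\log\varrho_t\|_{L^2(\varrho_t)}$. Cauchy--Schwarz gives
\[
\eps\lesssim L^{1/2}\sigma_\tau^{-1}\es\lesssim T^{1/2}\sigma_\tau^{-2}\es .
\]
Also $r(t)^2|\nabla^2\hn_{r(t)}|=\sigma_{T-t}^3|\nabla^2s_t|\lesssim\sigma_{T-t}^2d^{3/2}\sigma_\tau^{-6}$. By \eqref{e:hermite}, $\omega(\delta)\le\Lambda\delta$ with $\Lambda=CTd^{3/2}\sigma_\tau^{-6}\ge1$. Therefore
\[
\sqrt{\Lambda\eps}\lesssim\sigma_\tau^{-4}T^{3/4}d^{3/4}\es^{1/2}.
\]
If $\eps>1$, this makes \eqref{e:general} trivial. If $0<\eps\le1$, then $\ell^{3/2}\lesssim(dL/\eps)^{1/4}$, and the last term of \eqref{e:main} is $\lesssim d^{3/4}L^{1/4}\eps^{3/4}\lesssim\sqrt{\Lambda\eps}$. The result follows from \eqref{e:holder} with $\gamma=1$.\qed

\section{Sharpness of the Score Error Term}

It was shown in \cite{LWCC} that a small $L^2$ score error alone does not ensure convergence. The next theorem quantifies this at each level of regularity.

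\begin{theorem}\label{t:lower}
Let $\mu_*$ be the point mass at $0\in\R^d$, and start the sampler from the exact initial law. Below, $c>0$ depends only on the scheme.
\begin{enumerate}
\item[(a)] Consider a scheme \eqref{e:direct} of order at least one, with $r_0=e$ and $r_M=1$. For any $\gamma\in[0,1]$ and $0<\eps_1\le\Lambda$, there is a smooth $\hn$ such that $\eps\le\eps_1$ and $\omega(\delta)\le\Lambda\delta^\gamma$ on every grid, while
\[
\liminf_{\eta_{\max}\to0}\TV(\rho_{r_M},\widetilde\rho_M)\ge c\min\Bigl\{1,\Lambda^{\frac1{1+\gamma}}\eps_1^{\frac\gamma{1+\gamma}}\Bigr\}.
\]
\item[(b)] Consider a standard or exponential scheme with $\beta\equiv2$, $T=2$, $\tau=1$ and uniform steps $H$. Let the number of points of $\mathbb T$ per step be bounded in terms of the scheme. For any $0<\es\le d^{-3/2}$, there is a smooth learned score satisfying Assumption~\ref{a:vp}, with $|s_t(y)|\lesssim1+|y|$ and all entries of $\nabla s_t$ and $\nabla^2s_t$ of size $O(1)$, such that
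\[
\liminf_{H\to0}\TV(\varrho_{T-\tau},\widetilde\varrho_{T-\tau})\ge c\,d^{3/4}\es^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $n_r(x)=x/r$. Let $\mathbf v=d^{-1/2}(1,\dots,1)$, $a>0$ and $b\ge1$, and take
\[
\hn_r(x)=x/r-a\,\mathbf v\sin\vartheta,\qquad\vartheta=b\,\mathbf v\cdot x/r .
\]
Then $\|\er_r\|_r\le a$ and $\omega_r(\delta)\le ab\min\{2,\sqrt2\,b\delta\}\le2ab^{1+\gamma}\delta^\gamma$.

Follow the learned ODE in the time $t=\log(r_0/r)\in[0,L-1]$. We have $\dot\vartheta=ab\sin\vartheta$. Hence $\sin^2\vartheta_t\ge e^{-2abt}\sin^2\vartheta_0$ and $\frac{\dd}{\dd t}\cos\vartheta=-ab\sin^2\vartheta$. Since $\vartheta_0\sim\cN(0,b^2)$, we have $\E\sin^2\vartheta_0=(1-e^{-2b^2})/2\ge2/5$. So $\E\cos\vartheta$ decreases in total by at least $(1-e^{-2ab(L-1)})/5$. Under the true densities $\rho_r$, this expectation does not depend on $r$.

The learned field is smooth and globally Lipschitz in $x$. As the steps shrink, the numerical solution therefore converges to the solution of the learned ODE for each initial point. By bounded convergence, the lower limit of the total variation error is at least
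\[
\tfrac1{10}\bigl(1-e^{-2ab(L-1)}\bigr).
\]

For (a), take $a=\eps_1/(2s)$ and $b=(\Lambda/\eps_1)^{1/(1+\gamma)}$, and use $\sum_i\eta_i\le1$.

For (b), take $b=d^{3/4}\es^{-1/2}$ and $a=c'\es$, with $c'\le1$ small enough for the score error bound to hold. By \eqref{e:subst}, with $\sigma=\sigma_{T-t}\in[1/2,1]$,
\[
s_t(y)=-\sigma^{-2}y+a\sigma^{-1}\mathbf v\sin(b\,\mathbf v\cdot y/\sigma).
\]
The entries of $\nabla s_t$ are $O(1+ab/d)=O(1)$, and those of $\nabla^2s_t$ are $O(ab^2d^{-3/2})=O(1)$. Finally, $L-1$ is a positive constant and $ab=c'd^{3/4}\es^{1/2}\le1$.
\end{proof}

The learned score in (b) satisfies the growth and derivative bounds of \cite[Assumption 3.5]{HHL25}. Thus the linear dependence on $\es$ seen in the experiments of \cite{HHL25} cannot be deduced from those bounds, even when every noised density is a single Gaussian.

\section{Conclusion}
We determined the worst-case effect of an $L^2$ score error on Runge--Kutta solvers of the probability flow ODE, when the learned score has between one and two derivatives. We also showed that exponential schemes of every order adapt to the intrinsic dimension of the data. Our lower bounds concern the leading score term only. We make no optimality claim for the discretization term or for the last term of \eqref{e:main}. The stochastic samplers of \cite{Settling,WZ} use fewer queries than Corollary~\ref{c:cost}; our results concern deterministic solvers on fixed grids. It would be useful to measure the modulus \eqref{e:modulus} on trained networks, and to see whether penalizing it during training improves deterministic sampling.

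\appendix

\section{Moment Estimates on the Posterior}\label{a:moments}

We use the Gaussian divergence identity \cite[Proposition 1.3.1]{Nualart}. For $f:\R^d\to\R^d$ in the Gaussian Sobolev space $W^{1,2}$,
\begin{equation}\label{e:skorokhod}
\E\bigl(W\cdot f(W)-\dv f(W)\bigr)^2=\E|f(W)|^2+\E\tr\bigl((\nabla f(W))^2\bigr)\le\E|f(W)|^2+\E|\nabla f(W)|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:moments}]
Under $\av\cdot$ we have $W=x-X_0=z+\xi$, and
\[
\av{e^{|W|^2/2}}=\frac{(2\pi)^{-d/2}}{\rho_1(x)}\le C(\mu_*,r)\,e^{|x|^2}.
\]
So every posterior moment of $W$ grows at most polynomially in $x$. Moreover $Q\le\frac32|\xi|^2+\frac12|z|^2\le\frac72(|W|^2+|z|^2)$. This shows that $\kappa$ is finite.

(a) Since $z=\E[W\mid X]$, Cauchy--Schwarz and Jensen's inequality give
\[
\E e^{Q/28}\le\E e^{|W|^2/4}=2^{d/2}.
\]
This suffices when $k\ge d$. Otherwise we are in case (E), and $k\ge\cI(r_M)\ge\cI(r)$. Let $X_0'$ be a copy of $X_0$ that is conditionally independent of it given $X$. Let $\E'$ be the expectation given $(X_0,X)$, and put
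\[
\iota=\log\frac{\phi_1(X-X_0)}{\rho_1(X)},\qquad\iota'=\log\frac{\phi_1(X-X_0')}{\rho_1(X)},\qquad
U=\frac{|X_0-X_0'|^2}8-\frac{\iota+\iota'}2 .
\]
Then $\E e^\iota=e^{\cI(r)}$ and $\E e^{-\iota}=1$. The triple $(X_0,X_0',X)$ has density $\phi_1(x-x_0)\phi_1(x-x_0')/\rho_1(x)$ with respect to $\mu_*\otimes\mu_*\otimes\dd x$. Since
\[
\int\sqrt{\phi_1(x-x_0)\phi_1(x-x_0')}\,\dd x=e^{-|x_0-x_0'|^2/8},
\]
we get $\E e^U=1$. Next,
\[
\E'|X_0-X_0'|^2=|\xi|^2+\tr\Sigma,\qquad\E'[\iota'-\iota]=z\cdot\xi+\tfrac12(|\xi|^2-\tr\Sigma).
\]
Therefore
\[
Q\le\E'\bigl[\tfrac32|X_0-X_0'|^2+|\iota|+|\iota'|\bigr]\le\E'\bigl[12U+7|\iota|+7|\iota'|\bigr].
\]
By convexity, $\E e^{Q/26}\le(12+14\,\E e^{|\iota|})/26\le1+e^k\le e^{2k}$. This proves the first bound.

In case (S), the extra term in $\kappa$ is at most $|z|^2+2|W|^2+2R^2$. In both cases, H\"older's inequality now gives $\E e^{c_0\kappa}\le e^{C_0k}$ for universal $c_0,C_0>0$. Hence $\E\kappa\lesssim k$.

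(b) The function $t^{\nu+2}e^{-c_0t}$ decreases for $t\ge(\nu+2)/c_0$. So $\E[\kappa^{\nu+2};\kappa>K_\nu]\le K_\nu^{\nu+2}e^{-c_0K_\nu+C_0k}$. This is at most $K_\nu^\nu$ if the constant in $K_\nu$ is large enough.

(c) At fixed $X_0$, the vector $\xi=m(X_0+W)-X_0$ is a function of $W$ with Jacobian $\Sigma$, and $G=W\cdot\xi-\dv\xi$. By \eqref{e:skorokhod}, $\E G^2=\E\tr\Sigma+\E|\Sigma|^2$. Finally, $\E\tr\Sigma\le\E Q\lesssim k$ by (a).
\end{proof}

The following is a discrete form of the integrated covariance bound of \cite{BDDD}.

\begin{lemma}\label{l:sum}
If $k\eta_{\max}\le1/2$, then $\sum_{i<M}\eta_i\|\Sigma_{r_i}\|_{r_i}^2\lesssim kL$.
\end{lemma}

\begin{proof}
Let $V_i=\int\tr\Sigma_{r_i}\,\rho_{r_i}$. By Lemma~\ref{l:moments}, $V_i\lesssim k$. Rescale so that $r_i=1$, and put $u=1-\eta_i$ and $g=u^{-2}-1\in[2\eta_i,6\eta_i]$. Let $X'=\sqrt gX_0+W'$ be a second observation with independent noise. The variable $(X+\sqrt gX')/(1+g)$ is a sufficient statistic for $X_0$, and it is an observation at level $u$. So the least mean square error in estimating $X_0$ from $(X,X')$ is $u^2V_{i+1}$. Given $X$, the best estimator that is affine in $X'$ has error
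\[
\tr\bigl(\Sigma(I+g\Sigma)^{-1}\bigr)\le\tr\Sigma-\frac{g|\Sigma|^2}{1+g\tr\Sigma}.
\]
Hence
\[
g\,\E\frac{|\Sigma|^2}{1+g\tr\Sigma}\le V_i-u^2V_{i+1}\le V_i-V_{i+1}+2\eta_iV_{i+1}.
\]
Recall that $|\Sigma|\le\tr\Sigma\le\kappa$. On $\{\kappa\le K_0\}$ the denominator is $O(1)$, and $\E[|\Sigma|^2;\kappa>K_0]\le1$ by Lemma~\ref{l:moments}(b). Thus $\eta_i\E|\Sigma|^2\le\eta_i+C_u(V_i-V_{i+1}+2\eta_iV_{i+1})$. Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:cover}
If $N$ balls of radius $t$ cover the support of $\mu_*$, then $\cI(r)\le\log N+4t^2/r^2$.
\end{lemma}

\begin{proof}
Partition the support into at most $N$ Borel sets of diameter at most $2t$. For such a set $A$ with $\mu_*(A)>0$, Jensen's inequality gives
\[
\frac1{\rho_r(x)}\le\frac1{\mu_*(A)^2}\int_A\frac{\mu_*(\dd x_0')}{\phi_r(x-x_0')}.
\]
Also $\int\phi_r(x-x_0)^2/\phi_r(x-x_0')\,\dd x=e^{|x_0-x_0'|^2/r^2}$. So the points $x_0\in A$ contribute at most $e^{4t^2/r^2}$ to the integral in \eqref{e:k}.
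\end{proof}

\section{Lusin--Lipschitz and Interpolation Inequalities}

The Gaussian case of the next lemma, and its proof by log-convexity of the semigroup, are due to \cite{ABT}. We include an argument for the $L^2$ case and extend it to mixtures.

\begin{lemma}\label{l:lusin}
Let $f:\R^d\to\R^d$ be locally Lipschitz, with a gradient of polynomial growth, and let $r>0$. There is a Borel function $\cM:\R^d\to[0,\infty]$ with $\|\cM\|_r\lesssim\|\nabla f\|_r$ such that
\[
|f(y)-f(y')|\le|y-y'|\bigl(\cM(y)+\cM(y')\bigr)\qquad\text{whenever }\TV(\pi_{r,y},\pi_{r,y'})\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $r=1$. Let $\mathsf P_t$ be the Ornstein--Uhlenbeck semigroup, and put
\[
\cM_0=\Bigl(\int_0^\infty|\partial_t\mathsf P_tf|^2\dd t\Bigr)^{1/2}+2\sup_{t>0}\mathsf P_t|\nabla f| .
\]
By the Hermite expansion, the first term has Gaussian $L^2$ norm $\|\nabla f\|_{L^2}/\sqrt2$. Stein's maximal theorem \cite[Chapter III]{Stein} states that $\|\sup_t|\mathsf P_tg|\|_{L^2}\le C_u\|g\|_{L^2}$ for every symmetric Markov semigroup. So $\E\cM_0(W)^2\lesssim\E|\nabla f(W)|^2$.

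Let $t=|y-y'|^2>0$. By Cauchy--Schwarz, $|f-\mathsf P_tf|$ is at most $\sqrt t$ times the first term of $\cM_0$. Also $|\nabla\mathsf P_tf|\le\mathsf P_t|\nabla f|$. Mehler's formula and H\"older's inequality show that
\[
x\mapsto\log\mathsf P_t|\nabla f|(x)+\frac{|x|^2}{2(e^{2t}-1)}
\]
is convex. On the segment $[y,y']$, the function $\mathsf P_t|\nabla f|$ is therefore at most $e^{1/16}$ times the larger of its endpoint values. It follows that $|f(y)-f(y')|\le|y-y'|(\cM_0(y)+\cM_0(y'))$ for all $y,y'$.

Centering the Gaussian at $x_0$ gives jointly measurable functions $\cM_{x_0}(y)$ that satisfy the same inequality, with $\E\cM_{x_0}(x_0+W)^2\lesssim\E|\nabla f(x_0+W)|^2$. Set
\[
\cM(y)=2\int\cM_{x_0}(y)\,\pi_{1,y}(\dd x_0).
\]
Jensen's inequality gives the norm bound. For the pointwise bound, integrate the inequality for $\cM_{x_0}$ against the measure $\min\{\pi_{1,y},\pi_{1,y'}\}$, which has mass at least $1/2$.
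\end{proof}

For a vector field $f$, let $b_j(f)$ be the squared Gaussian $L^2$ norm of the degree $j$ Hermite component of $w\mapsto f(X_0+rw)$, averaged over $X_0$. Differentiation lowers the degree by one, and $\mathsf P_t$ multiplies degree $j$ by $e^{-jt}$. Hence
\begin{equation}\label{e:hermite}
\begin{aligned}
r^{2\nu}\|\nabla^\nu f\|_r^2&=\sum_jj(j-1)\cdots(j-\nu+1)\,b_j(f),\\
\omega_r(\delta)^2&=2\sum_{j\ge1}j\bigl(1-e^{-(j-1)\delta^2}\bigr)b_j(\hn_r)\le2\delta^2r^4\|\nabla^2\hn_r\|_r^2 ,
\end{aligned}
\end{equation}
where the last inequality applies when $\hn_r$ has second weak derivatives.

\begin{lemma}\label{l:interp}
For every stage level $r$, every $\delta\in(0,1]$ and every integer $\nu\ge3$,
\[
r\|\nabla\er_r\|_r\lesssim\bigl(\delta^{-1}+\nu^{3/2}\sqrt k\bigr)\|\er_r\|_r+\omega_r(\delta)+ke^{-\nu}.
\]
\end{lemma}

\begin{proof}
Rescale so that $r=1$. For any $J\ge1+\delta^{-2}$, \eqref{e:hermite} gives $\sum_{j>J}jb_j(\hn_1)\le\omega_1(\delta)^2$. By the triangle inequality,
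\begin{equation}\label{e:split}
\|\nabla\er_1\|_1\le\sqrt J\,\|\er_1\|_1+\omega_1(\delta)+\Bigl(\sum_{j>J}jb_j(n_1)\Bigr)^{1/2}.
\end{equation}

The function $\log\rho_1(x)+|x|^2/2$ is a log-Laplace transform. So $\nabla^{\nu-1}n_1$ is, up to sign, the $\nu$-th cumulant tensor of $\xi$ under $\av\cdot$. Expand it in moments. The absolute values of the coefficients sum to at most the number of ordered partitions of $\{1,\dots,\nu\}$, which is at most $\nu^\nu$. By H\"older's inequality, $|\nabla^{\nu-1}n_1|\le\nu^\nu\av{|\xi|^\nu}$. Lemma~\ref{l:moments}(a) gives $\E|\xi|^{2\nu}\le\E Q^\nu\le(C_u(k+\nu))^\nu$. Therefore
\[
\|\nabla^{\nu-1}n_1\|_1^2\le D_\nu^\nu,\qquad D_\nu=C_u\nu^2(k+\nu).
\]
Take $J=1+\delta^{-2}+2e^4D_\nu\ge2\nu$. For $j>J$ we have $(j-1)\cdots(j-\nu+2)\ge(J/2)^{\nu-2}$. By \eqref{e:hermite},
\[
\sum_{j>J}jb_j(n_1)\le D_\nu^\nu(2/J)^{\nu-2}\le D_\nu^2e^{-4(\nu-2)}\lesssim k^2e^{-2\nu}.
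\]
Insert this in \eqref{e:split}, and use $\sqrt J\lesssim\delta^{-1}+\nu^{3/2}\sqrt k$.
\end{proof}

\section{Coefficient Estimates for Standard and Exponential Schemes}\label{a:coef}

\begin{lemma}\label{l:coef}
In the setting of Theorem~\ref{t:general}, suppose that $\eta_{\max}\le1/2$. Then $H_i\asymp\eta_i\sigma_{T-t_i}^2$. Under \eqref{e:subst}, the standard schemes satisfy Assumption~\ref{a:scheme} with type {\rm(S)}, and the exponential schemes satisfy it with type {\rm(E)}. The constant $B$, and all implied constants in this appendix, depend only on the scheme and $C_\beta$.
\end{lemma}

\begin{proof}
Fix a step, and write $\sigma=\sigma_{T-t_i}$. During the step $\lambda_{T-t}$ increases, $\sigma_{T-t}$ decreases, and $r(t)\ge r_i/2$. So $\sigma_{T-t}=\lambda_{T-t}r(t)$ lies in $[\sigma/2,\sigma]$. Integrating the last identity of \eqref{e:subst} gives $\vartheta:=H_i/\eta_i\asymp\sigma^2$. For $0\le h\le\eta_i$, consider the step of length $\vartheta h$, and put
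\[
U(h)=\frac{r(t_i+\vartheta h)}{r_i},\qquad E(h)=\frac{\lambda_{T-t_i-\vartheta h}}{\lambda_{T-t_i}},\qquad b(h)=\tfrac12\beta_{T-t_i-\vartheta h}.
\]
Then $U\in[1/2,1]$, $E\in[1,2]$, and
\[
E'=\vartheta bE,\qquad U'=-\frac\vartheta{\sigma^2}\frac b{E^2U}.
\]
So $-U'\asymp1$. The derivatives of orders $1,\dots,p+2$ are $O(1)$ for $U$ and $O(\vartheta)$ for $E$. The relative stage levels are $u_j=U(\mathsf c_jh)$. We also write $E_j=E(\mathsf c_jh)$.

\emph{Standard schemes.} Let $N=(a_{jl}\,b(\mathsf c_lh))$, a strictly lower triangular matrix of size $s+1$. The stage equations for \eqref{e:vp} are
\[
Y_j=Y+\vartheta h\sum_lN_{jl}\bigl(Y_l+s_{t_i+\mathsf c_l\vartheta h}(Y_l)\bigr).
\]
The matrix $N_*=(I-\vartheta hN)^{-1}$ is a polynomial in $\vartheta hN$. Solving for the linear part and substituting \eqref{e:subst} gives \eqref{e:scheme} with
\[
1+\alpha_j=\frac{\sum_l(N_*)_{jl}}{E_j},\qquad A_{jl}=-\frac{\vartheta h}{\sigma^2}\,\frac{(N_*N)_{jl}}{E_jE_lu_l}.
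\]
These functions have $p+1$ bounded derivatives. Since $\sum_la_{jl}=\mathsf c_j$, we have $\alpha_j(0)=\alpha_j'(0)=0$ and
\[
\sum_lA_{jl}'(0)=-\vartheta\sigma^{-2}\mathsf c_jb(0)=u_j'(0).
\]
The derivatives of $\vartheta hN$ and of $E$ are $O(\vartheta)$. Hence so are those of $\alpha_j$, and $\vartheta\lesssim\sigma^2\le\min\{1,r_i\}$. The substitution does not change the order of the local error.

\emph{Exponential schemes.} These have $s=p$ stages. The nodes $(\mathsf c_1,\dots,\mathsf c_{s+1})$ are $(0,1)$, $(0,1,1)$ and $(0,\frac13,\frac23,1)$ for $p=1,2,3$. Let $y_j=-\log u_j$ and $\varphi_2(y)=(e^y-y-1)/y^2$. In the variables \eqref{e:subst}, the schemes of \cite[Section 4.2]{HHL25} read
\begin{equation}\label{e:exp}
\alpha_j=0,\qquad A_{j,j-1}=-\frac{u_jy_j^2\varphi_2(y_j)}{y_{j-1}}\quad(3\le j\le s+1),\qquad A_{j1}=u_j-1-\sum_{l\ge2}A_{jl},
\end{equation}
with all other entries zero. Their orders are established in \cite[Appendix H]{HHL25}, and (E) holds by \eqref{e:exp}. For $j\ge2$, the function $y_j(h)/h=\int_0^1y_j'(th)\,\dd t$ is comparable to $1$ and has $p+1$ bounded derivatives. Hence each $A_{jl}$ vanishes at $h=0$ and has $p+1$ bounded derivatives.
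\end{proof}

\end{document}
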